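# The Worst-Case Impact of Channel Memory on Data Freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) over all stationary hidden Markov erasure channels with erasure probability $\varepsilon$ and memory at most $\eta<1$. Memory is the maximal correlation between consecutive channel states. The state space is arbitrary and the chain need not be reversible. We prove that the two-state Gilbert-Elliott (GE) channel is the exact worst case in this class for a first-come-first-served (FCFS) link, in the following senses. For any arrival process that is independent of the channel and brings at most one packet per slot, it maximizes every increasing convex function of the backlog in expectation, and the expected loss of a finite buffer. Below capacity, it maximizes the average AoI under Bernoulli arrivals, and every expected increasing convex age penalty under periodic arrivals. The GE formulas are therefore sharp guarantees for the whole class. The principle has a precise limit: when each packet is generated right after the previous delivery, the GE channel maximizes the average AoI if and only if $\eta\le 1/2$.

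## I. Introduction

Monitoring and control over wireless links depend on fresh data, and freshness is commonly measured by the age of information (AoI) [1]. Wireless erasures come in bursts, and the simplest model of such memory is the Gilbert-Elliott (GE) channel [2]. Guan and Xu [3] computed the average AoI over this channel for three arrival models, under the first-come-first-served (FCFS) and preemptive last-generated-first-served (pLGFS) policies. On the symmetric channel, they found that memory $\eta$ costs $\eta/(1-\eta)$ slots under pLGFS, and more when packets queue.

A physical channel has many states, which are hidden from the transmitter. It is thus not clear what the two-state formulas say about it. Other AoI analyses also start from a specified model. References [4], [5] treat two-state servers and channels, and [6] gives matrix expressions for a known finite-state channel without a queue. In queueing theory, faster modulation is known to reduce the workload under monotonicity assumptions on the modulating chain [7], but it can increase the workload for general chains [8].

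The closest results that use only a spectral parameter concern erasure counts. León and Perron [9] bounded the exponential moments of a sum along a reversible chain by comparison with a two-state chain, and [10] extended the method to general chains. The probability that all slots of a given set are erased is controlled by the hitting bound for expander walks [11]. Exponential moments bound the decay rate of the backlog distribution, but they do not give the worst mean backlog or the worst FCFS age. To our knowledge, these have not been determined.

This paper determines them. Among all stationary hidden Markov erasure channels with erasure probability $\varepsilon$ and memory at most $\eta$, we prove the following.

- For every arrival process independent of the channel, the GE channel maximizes the FCFS backlog in the increasing convex order, and the expected loss of a finite buffer. Both statements hold at every finite time (Theorem 1 and Corollary 1).
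- For Bernoulli arrivals below capacity, the FCFS formula of [3] is the exact maximum of the average AoI (Theorem 2). This needs a separate argument, since the mean age is not determined by the backlog distribution alone in our representation.
- For generate-at-will arrivals under FCFS, the GE channel maximizes the average AoI if and only if $\eta\le1/2$. For larger $\eta$, the GE value is exceeded by a factor of less than $9/8$ (Theorem 3).
- For periodic arrivals below capacity, the GE channel maximizes every expected increasing convex penalty of the FCFS age. The maximum average AoI is explicit in one polynomial root (Theorem 4).

## II. System Model

Time is slotted. At the beginning of slot $t\ge1$, the source generates $A_t\in\{0,1\}$ packets. One packet can be sent per slot, and unless it is erased, it is received and acknowledged at the end of that slot. Initially the buffer is empty and the receiver holds a packet generated in slot $0$. We use the arrival models of [3]:

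- *Bernoulli arrival:* the $A_t$ are i.i.d. with mean $\lambda>0$, independent of the channel.
- *Periodic arrival:* packets are generated in slots $K,2K,\ldots$
- *Generate-at-will arrival:* a packet is generated in every slot under pLGFS, and in slot $1$ and the slot after each delivery under FCFS.

The AoI $\Delta_t$ is $t$ minus the generation slot of the freshest packet received before slot $t$. The average AoI is $\bar\Delta=\limsup_n n^{-1}\sum_{t\le n}\mathbb E\Delta_t$. The policies are:

- *pLGFS policy:* only the newest packet is kept and sent.
- *FCFS policy:* the oldest undelivered packet is sent. The buffer is infinite unless stated otherwise, and $Q_t$ is the backlog at the end of slot $t$.

The channel state $(Z_t)_{t\in\mathbb Z}$ is a stationary Markov chain with marginal law $\pi$ on a standard Borel space. Given the states, slots are erased independently, slot $t$ with probability $p_e(Z_t)$. Let $L_t$ be the erasure indicator, and put $\varepsilon=\mathbb EL_t\in(0,1)$ and $\mu=1-\varepsilon$. Expectations, variances and $L^2$ norms of functions of the state refer to $\pi$.

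Define $(Tf)(Z_t)=\mathbb E[f(Z_{t-1})\mid Z_t]$. The channel has *memory at most* $\eta\in[0,1)$ if

$$\operatorname{Var}(Tf)\le\eta^2\operatorname{Var}(f)\qquad\text{for all }f\in L^2(\pi).\tag{1}$$

Equivalently, the maximal correlation of $Z_{t-1}$ and $Z_t$ is at most $\eta$. For a finite reversible chain, the least such $\eta$ is the second largest eigenvalue modulus. We denote this class of channels by $\mathcal C(\varepsilon,\eta)$.

The *GE channel* has a good state with no erasures and a bad state that always erases. It moves from good to bad with probability $p$ and back with probability $r$, where

$$p=(1-\eta)\varepsilon,\qquad r=(1-\eta)\mu .$$

Its operator is $T=\eta I+(1-\eta)\Pi$, where $\Pi f=\mathbb Ef$. It belongs to $\mathcal C(\varepsilon,\eta)$, and $\eta=1-p-r$ is the memory used in [3]. A superscript $\circ$ marks quantities computed for this channel.

The chain $(Z_t,L_t)$ also satisfies (1), since its operator first averages over $L_{t-1}$ and then applies $T$. We therefore include $L_t$ in the state. Thus $L_t=\ell(Z_t)$ for an indicator function $\ell$, and we write $s=1-\ell$.

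## III. The Backlog and AoI with General Arrival Model

### A. Comparison with the GE channel

Fix integers $\alpha_t,\delta_t\ge0$ for $1\le t\le n$, a capacity $B\in\{0,1,\ldots,\infty\}$, and integers $0\le y_0,k\le B$. For an erasure pattern $w\in\{0,1\}^n$, let

$$y_t=\begin{cases}\min\{B,\;y_{t-1}+\alpha_t\},&w_t=1,\\ (y_{t-1}-\delta_t)^+,&w_t=0,\end{cases}$$

$$F(w)=\sum_{t=1}^n w_t\,(y_{t-1}+\alpha_t-B)^+ +(y_n-k)^+ .$$

We call $F$ a *buffer cost*. It is the total overflow plus the final excess over level $k$.

**Theorem 1.** *For every channel in $\mathcal C(\varepsilon,\eta)$ and every buffer cost $F$,*

$$\mathbb EF(L_1,\ldots,L_n)\le\mathbb E^\circ F(L_1,\ldots,L_n).$$

If $\eta=0$, the erasures are i.i.d. and there is nothing to prove. Otherwise we use the decomposition

$$T=(1-\eta)\Pi+\eta C,$$

which is familiar from the theory of expanders [12]. By (1), $C$ is a contraction of $L^2(\pi)$ with $C1=1$ and $\mathbb E[Cf]=\mathbb Ef$. Put $\ell_1=\ell$ and $\ell_0=s$, and define

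$$\psi_0=1,\qquad \psi_t(w_1,\ldots,w_t)=\ell_{w_t}\,C\psi_{t-1}(w_1,\ldots,w_{t-1}),\qquad \kappa_n(w)=\mathbb E\psi_n(w).$$

The operator $C$ need not preserve positivity, so $\kappa_n$ is only a signed measure. It nevertheless obeys the following bound, where $\mathbf 0$ and $\mathbf 1$ are the constant patterns.

**Lemma 1.** *Every buffer cost satisfies $\sum_w\kappa_n(w)F(w)\le\mu F(\mathbf 0)+\varepsilon F(\mathbf 1)$.*

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Fixing an initial segment of $w$ leaves a constant plus a buffer cost with a new $y_0$. Fixing a final segment leaves a constant plus a buffer cost with a new $k$. Indeed, for $0\le y,k\le B$,

$$\begin{aligned}(y+\alpha-B)^++(\min\{B,y+\alpha\}-k)^+&=(y+\alpha-k)^+=(y-(k-\alpha)^+)^++(\alpha-k)^+,\\ ((y-\delta)^+-k)^+&=(y-\min\{B,k+\delta\})^+.\end{aligned}\tag{2}$$

The law of $(L_1,\ldots,L_n)$ is $\nu_n(w)=\mathbb E[\ell_{w_n}T\ell_{w_{n-1}}\cdots T\ell_{w_1}]$. Expanding the factors $T$ from the right, up to the first occurrence of $\Pi$, gives

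$$\nu_n=\eta^{n-1}\kappa_n+\sum_{m=1}^{n-1}(1-\eta)\eta^{m-1}\,\kappa_m\otimes\nu_{n-m}.$$

The same identity holds for the GE channel. There $C=I$, so $\kappa_m^\circ$ puts mass $\mu$ on $\mathbf 0$ and mass $\varepsilon$ on $\mathbf 1$.

Integrate $F$ against this identity. Since $\nu_{n-m}$ is nonnegative, we can apply Lemma 1 for each fixed final segment. Hence replacing every $\kappa_m$ by $\kappa_m^\circ$ cannot decrease the integral. Since $\kappa_m^\circ$ is nonnegative, induction on $n$ shows that then replacing $\nu_{n-m}$ by $\nu^\circ_{n-m}$ cannot decrease it either. The result is $\mathbb E^\circ F$. ∎

### B. Backlog under FCFS policy

**Corollary 1.** *Let the arrivals be independent of a channel in $\mathcal C(\varepsilon,\eta)$. Then $\mathbb E\phi(Q_t)\le\mathbb E^\circ\phi(Q_t)$ for every $t$ and every increasing convex $\phi$. If instead at most $B$ packets can be stored between slots, the expected number dropped by slot $t$ is at most that over the GE channel.*

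*Proof:* Condition on the arrivals, and take $\alpha_t=A_t$, $\delta_t=1-A_t$ and $y_0=0$. For the first claim take $B=\infty$. On the nonnegative integers, $\phi$ is a constant plus a nonnegative combination of the functions $(y-k)^+$. For the second claim take $k=B$. ∎

To measure backlog in units of time, we will use the recursion

$$X_t=\begin{cases}X_{t-1}+1,&L_t=1,\\ (X_{t-1}-D_t)^+,&L_t=0,\end{cases}\tag{3}$$

started from zero. The $D_t$ are i.i.d. and independent of the channel. Two cases arise, each with a decay rate $\theta$.

- *Bernoulli case:* $\mathbb P(D_t=i)=\lambda(1-\lambda)^i$ for $i\ge0$, where $\lambda<\mu$. Here
$$\theta=\eta+(1-\eta)\theta_0,\qquad\theta_0=\frac{\varepsilon}{1-\lambda}.$$
- *Periodic case:* $D_t=K-1$, where $K\mu>1$. Here $\theta$ is the unique positive root of
$$\eta\theta^{K-1}+r(1+\theta+\cdots+\theta^{K-1})=1.\tag{4}$$

In both cases $\eta<\theta<1$. For (4), the left side is increasing, is below $1$ at $\eta$, and is above $1$ at $1$.

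As the starting slot of (3) recedes to $-\infty$, the solution increases to a stationary one [13]. Let $X$ be its value in slot $0$, and $X^*$ its value in the last unerased slot at or before $0$.

**Lemma 2.** *In both cases, for $j\ge1$,*

$$\mathbb P^\circ(X\ge j\mid L_0=1)=\theta^{j-1},\qquad\mathbb P^\circ(X\ge j\mid L_0=0)=\Big(1-\frac{1-\theta}{r}\Big)\theta^{j-1},$$

*and hence $\mathbb P^\circ(X\ge j)=\frac{\theta-\eta}{1-\eta}\theta^{j-1}$. Every channel in $\mathcal C(\varepsilon,\eta)$ satisfies $\mathbb E\phi(X)\le\mathbb E^\circ\phi(X)$ for increasing convex $\phi$.*

*Proof:* Put $\chi=\mathbb E\theta^{D_0}$ and $c=(1-\theta)/r$. In both cases the definition of $\theta$ gives $c=(1-\theta\chi)/(1-\eta\chi)\in(0,1)$.

Suppose that the stated law holds in slot $t-1$. Applying $\eta I+(1-\eta)\Pi$ shows that $\mathbb P^\circ(X_{t-1}\ge j\mid L_t)$ is $\theta^j$ if $L_t=1$, and $(\theta-\eta c)\theta^{j-1}$ if $L_t=0$. One step of (3) turns these into $\theta^{j-1}$ and $\chi(\theta-\eta c)\theta^{j-1}=(1-c)\theta^{j-1}$. So the law is stationary.

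It is the only stationary law, because $(X_t,L_t)=(0,0)$ can be reached from every state. Also $X$ is finite over the GE channel, because the drift $\varepsilon-\mu\mathbb ED_0$ is negative. This proves the first claim. For the second, condition on $(D_t)$, apply Theorem 1 with $\alpha_t=1$, $\delta_t=D_t$ and $B=\infty$, and use monotone convergence. ∎

### C. AoI under pLGFS policy

Without queueing, only the simplest case of Theorem 1 is needed, which is a form of the hitting bound in [11]. We record its consequence for networks. Each node keeps its freshest packet and sends it on each outgoing link whenever that link is scheduled.

**Corollary 2.** *Suppose that the links of a finite network are independent and that link $e$ belongs to $\mathcal C(\varepsilon_e,\eta_e)$. Let the arrivals and the schedule be jointly independent of the links. Then the AoI of each node in each slot is stochastically largest when every link is the corresponding GE channel.*

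*Proof:* Fix the arrivals, the schedule, and all links except $e$. If a sufficiently fresh packet reaches a node, it can do so along a path that uses $e$ at most once. So $\{\Delta_t>x\}$ is empty, certain, or the event that $e$ erases every slot of a fixed nonempty set $I$. In the last case its indicator is the buffer cost with $\alpha_i=1\{i\in I\}$, $\delta_i=y_0=0$, $B=\infty$ and $k=|I|-1$. Now replace the links one at a time. ∎

For a single GE link, the average pLGFS ages found in [3] are

$$\frac1\lambda+\frac\varepsilon r,\qquad 1+\frac\varepsilon r,\qquad\frac{K+1}2+\frac\varepsilon r\tag{5}$$

for Bernoulli, generate-at-will and periodic arrivals, respectively. They are thus the maxima over $\mathcal C(\varepsilon,\eta)$. The next three sections treat FCFS.

## IV. The AoI with Bernoulli Arrival Model

**Theorem 2.** *For Bernoulli arrivals with $\lambda<\mu$ and every channel in $\mathcal C(\varepsilon,\eta)$, the average AoI under FCFS satisfies*

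$$\bar\Delta\le\frac1\lambda+\frac\varepsilon r\left[1+\frac{\lambda^2}{(\mu-\lambda)(r+\eta\lambda)}\right].\tag{6}$$

*Equality holds for the GE channel.*

The right side is the formula of [3] in our parameters. Throughout this section,

$$a=1-\lambda,\qquad b=a/\lambda,\qquad\varphi(n)=\sum_{j=1}^na^j .$$

### A. An exact expression for the average AoI

**Lemma 3.** *In the Bernoulli case, $\bar\Delta=1/\lambda+\mathbb EX-\mathbb E\varphi(X^*)$.*

*Proof:* Define a pointer $n_t$, with $n_0=0$. It does not move in an erased slot. In an unerased slot $t$ it moves to the first generation slot after $n_{t-1}$, or to $t$ if that is earlier. By induction, the packets delivered by the end of slot $t$ are exactly those generated up to slot $n_t$.

Given the channel, $n_t$ is a stopping time of the arrival sequence, so the arrivals after $n_t$ are fresh Bernoulli trials. Hence $X_t=t-n_t$ has the law of (3).

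Let $R_t$ be $t$ minus the last generation slot up to $t$, so that $\mathbb ER_t=\varphi(t)$. Suppose that slot $t$ is unerased. If a packet is delivered, then $\Delta_{t+1}-1=X_t\ge R_t$. Otherwise $X_t=0$ and $\Delta_{t+1}-1=R_t$. In both cases, and also for $t=0$,

$$\Delta_{t+1}=1+X_t+R_t-\min\{X_t,R_t\}.$$

The last $X_t$ slots lie after the pointer. So, given the channel and $X_t$, the minimum has mean $\varphi(X_t)$.

For general $t$, let $t^*$ be the last unerased slot in $\{1,\ldots,t\}$, or $0$ if there is none. The age and $X_t$ both grow by one per slot after $t^*$. Therefore

$$\mathbb E\Delta_{t+1}=1+\mathbb E\varphi(t^*)+\mathbb EX_t-\mathbb E\varphi(X_{t^*}).$$

By Lemma 2, $\mathbb E(t-t^*)\le\mathbb EX<\infty$, so $\mathbb E\varphi(t^*)\to b$. The other terms converge by the monotone construction of the stationary solution. Finally, $1+b=1/\lambda$. ∎

Theorem 1 does not bound the term $-\mathbb E\varphi(X^*)$. We must show that any age gained through this term is outweighed by the decrease in $\mathbb EX$.

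### B. The worst-case average AoI

Define the following functions of the state:

$$U_j=\mathbb P(X\ge j\mid Z_0),\qquad M=\sum_{j\ge1}U_j,\qquad\xi=\mathbb E[\varphi(X^*)\mid Z_0].$$

For a bounded sequence $u=(u_j)_{j\ge1}$, let $\mathsf Su=(0,u_1,u_2,\ldots)$ and $(\mathsf Ku)_j=\sum_{i\ge0}\lambda a^iu_{j+i}$. If $W=\mathsf Ku$, then

$$u_j=W_j+b(W_j-W_{j+1}).\tag{7}$$

On pairs $(u,\zeta)$ consisting of a sequence and a scalar, define three linear maps:

$$\mathsf A_1(u,\zeta)=(\mathsf Su,\zeta),\qquad\mathsf A_0(u,\zeta)=\Big(\mathsf Ku,\sum_{j\ge1}a^j(\mathsf Ku)_j\Big),$$

$$\mathsf A_*(u,\zeta)=\Big(\sum_{i\ge1}(1-\theta_0)\theta_0^{i-1}\mathsf S^iu,\;\zeta\Big).$$

By (3) and the Markov property, $f=(U,\xi)$ satisfies

$$f=\ell\,(e_1+\mathsf A_1Tf)+s\,\mathsf A_0Tf,\qquad e_1=((1,0,0,\ldots),0).\tag{8}$$

Let $P_j$ and $R_j$ now denote the means of $TU_j$ given $\ell=1$ and $\ell=0$. Put $P_0=1$ and $W=\mathsf KR$. Since $\mathbb EU_j=\mathbb E[TU_j]$, equations (7) and (8) give

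$$\varepsilon(P_{j-1}-P_j)=\mu(R_j-W_j)=\mu b(W_j-W_{j+1}),\qquad\text{so}\qquad\varepsilon P_{j-1}=\mu bW_j .\tag{9}$$

The last equality follows by summing from $j$ to infinity. It says that $\mathbb E[\ell U_j]=b\,\mathbb E[sU_j]$, or

$$\mathbb E[sU_j]=\lambda\,\mathbb EU_j .\tag{10}$$

We will apply (1) to $f$ in a suitable norm, which plays the role of a quadratic storage function [14]. Put

$$\gamma=1-\theta,\qquad\beta_j=\gamma\theta^{j-1},\qquad\tau=\frac{b\gamma}{1+b\gamma},\qquad N(u)=\sum_j\frac{u_j^2}{\beta_j},\qquad\sigma(u)=\sum_ju_j .$$

Since $\sum_j\beta_j=1$, we have $\sigma(u)^2\le N(u)$. So the pairs with $N(u)<\infty$ form a Hilbert space $\mathcal H$ under

$$\|(u,\zeta)\|_{\mathcal H}^2=(1-\tau)\big(2N(u)-\sigma(u)^2\big)+\frac{(\tau\sigma(u)-\zeta)^2}{\tau}.$$

Polarization gives

$$\langle(\beta,0),(u,\zeta)\rangle_{\mathcal H}=\sigma(u)-\zeta .\tag{11}$$

**Lemma 4.** *If $\eta>0$, then $\eta\mathsf A_0$, $\eta\mathsf A_1$ and $\eta\mathsf A_*$ are contractions of $\mathcal H$.*

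*Proof:* See Appendix B. ∎

For a function $g$ of the state, let $\Gamma(g)=\operatorname{Cov}(\ell,\eta g-Tg)$. This functional vanishes for the GE channel.

**Lemma 5.** *Every channel in $\mathcal C(\varepsilon,\eta)$ satisfies $\Gamma(M)\ge\Gamma(\xi)$.*

*Proof:* If $\eta=0$, then $\Gamma=0$. So assume $\eta>0$.

We first check that $\mathbb E\|f\|_{\mathcal H}^2<\infty$. By Lemma 2, $\mathbb EU_j\le\mathbb E(X-j+1)^+=O(\theta^j)$. Since $0\le U_j\le1$, the sums $G_i=\sum_{j\ge i}\|U_j\|^2$ are finite. For $i\ge2$, equation (8), Jensen's inequality and (1) give

$$G_i\le\sum_{j\ge i-1}\|TU_j\|^2\le\eta^2G_{i-1}+O(\theta^{2i}).$$

As $\eta<\theta$, it follows that $G_i=O(\theta^{2i})$. Thus $\mathbb EN(U)<\infty$, and $\xi$ is bounded.

Let $f^\circ$ be the solution of (8) for the GE channel, regarded as a function of $\ell$. Put $g^\circ=\eta f^\circ+(1-\eta)\mathbb Ef^\circ$. On $\{\ell=1\}$, the scalar coordinate of the GE equation reads $\xi^\circ=\eta\xi^\circ+(1-\eta)\mathbb E\xi^\circ$, so $\xi^\circ$ is constant. Lemma 2 now gives

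$$f^\circ=\text{constant}+\frac{\ell}{r}\,(\beta,0).\tag{12}$$

The deviations $d=f-f^\circ$ and $d'=Tf-g^\circ$ satisfy

$$d=\ell\,\mathsf A_1d'+s\,\mathsf A_0d',\qquad\mathbb Ed=\mathbb Ed'.$$

Let $d_i$ and $d_i'$ be their means given $\ell=i$. We claim that

$$d_1-d_0=\mathsf A_*(d_1'-d_0').\tag{13}$$

The scalar coordinates of $d_1$ and $d'_1$ agree. Since $\mathbb Ed=\mathbb Ed'$, so do those of $d_0$ and $d_0'$. For the sequence coordinates, (9) holds with $P$ and $R$ taken from $d'_1$ and $d'_0$, and with $P_0=0$. Using $\mu-\varepsilon/b=1-\theta_0$ and $1+1/b=1/a$, it yields

$$P_{j-1}-W_j=\frac{1-\theta_0}{\mu}P_{j-1},\qquad P_j-R_j=\frac{P_j-\theta_0P_{j-1}}{\mu}.$$

The left sides are the coordinates of $d_1-d_0$ and $d_1'-d_0'$. Eliminating $P$ proves (13).

With variances taken in $\mathcal H$, we have

$$\operatorname{Var}(d)=\mathbb E\big[\ell\|d-d_1\|_{\mathcal H}^2\big]+\mathbb E\big[s\|d-d_0\|_{\mathcal H}^2\big]+\varepsilon\mu\|d_1-d_0\|_{\mathcal H}^2,$$

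and likewise for $d'$. Applying Lemma 4 to the three terms gives

$$\eta^2\operatorname{Var}(d)\le\operatorname{Var}(d').$$

On the other hand, applying (1) to the coordinates of $f$ in an orthonormal basis gives $\operatorname{Var}(g^\circ+d')\le\eta^2\operatorname{Var}(f^\circ+d)$. Expand both sides and use that $g^\circ-\eta f^\circ$ is constant. We obtain

$$2\eta\operatorname{Cov}(f^\circ,\eta d-d')\ge\operatorname{Var}(d')-\eta^2\operatorname{Var}(d)\ge0 .$$

Finally, $\eta d-d'$ differs from $\eta f-Tf$ by a constant. By (11) and (12), the covariance equals $(\Gamma(M)-\Gamma(\xi))/r$. ∎

*Proof of Theorem 2:* Equation (8) gives $\ell M=\ell(1+TM)$ and $\ell\xi=\ell\,T\xi$. It also gives $s\xi=s\sum_ja^jU_j$. Together with (10), these imply

$$\operatorname{Cov}(\ell,M)=(\mu-\lambda)\mathbb EX=\varepsilon+\operatorname{Cov}(\ell,TM),$$

$$\operatorname{Cov}(\ell,\xi)=\mu\,\mathbb E\xi-\lambda\,\mathbb E\varphi(X)=\operatorname{Cov}(\ell,T\xi).$$

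Hence

$$\Gamma(M)-\Gamma(\xi)=\varepsilon-r(\mathbb EX-\mathbb E\xi)+(1-\eta)\lambda\,\mathbb E[X-\varphi(X)].$$

Lemma 3 therefore becomes the identity

$$\bar\Delta=\frac1\lambda+\frac\varepsilon r+\frac\lambda\mu\,\mathbb E[X-\varphi(X)]-\frac{\Gamma(M)-\Gamma(\xi)}{r}.$$

By Lemma 5, dropping the last term gives an upper bound. The function $n-\varphi(n)$ is increasing and convex, so Lemma 2 gives

$$\mathbb E[X-\varphi(X)]\le\theta_0\sum_{j\ge1}\theta^{j-1}(1-a^j)=\frac{\theta_0\lambda}{(1-\theta)(1-a\theta)}.$$

Substituting $a(1-\theta)=(1-\eta)(\mu-\lambda)$ and $1-a\theta=r+\eta\lambda$ yields (6). Both inequalities are equalities for the GE channel. ∎

## V. The AoI with Generate-at-Will Arrival Model

Under FCFS, the generation times now depend on the channel, and the answer changes.

**Theorem 3.** *For generate-at-will arrivals and every channel in $\mathcal C(\varepsilon,\eta)$, the average AoI under FCFS satisfies*

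$$\bar\Delta\le\frac1\mu+\frac\varepsilon r\left[1+\frac{\big((2\eta-1)^+\big)^2}{4(1+\eta)}\right].\tag{14}$$

*The GE channel has $\bar\Delta=1/\mu+\varepsilon/r$, so it is the worst case when $\eta\le1/2$. For every $\eta\in(1/2,1)$ and every $\varepsilon$, some reversible three-state channel in $\mathcal C(\varepsilon,\eta)$ has a strictly larger average AoI.*

*Proof:* Let $H_t$ and $H'_t$ count the consecutive erased slots immediately before and immediately after slot $t$. By Theorem 1 they have geometrically decaying tails. Put $m=\mathbb E[H_0\mid Z_0]$ and $m'=\mathbb E[H_0'\mid Z_0]$. By stationarity these have the same mean, which we write as $\varepsilon v/\mu$.

We have $m=Tg$, where $g=\ell(1+m)$. Taking means gives $\mathbb E[sm]=\varepsilon$. Likewise $\mathbb E[sm']=\varepsilon$.

In the stationary system, $\Delta_{t+1}=1+(t-t^*)+H_{t^*}$, where $t^*$ is the last unerased slot up to $t$. The system started at slot $0$ agrees with it after two deliveries and has the same average AoI. Summing over the possible values of $t-t^*$ and using the Markov property gives $\mathbb EH_{t^*}=\mathbb E[s\,m(1+m')]$. Thus

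$$\bar\Delta=\frac1\mu+\frac\varepsilon\mu v+\mathbb E\Big[s\Big(m-\frac\varepsilon\mu\Big)\Big(m'-\frac\varepsilon\mu\Big)\Big].\tag{15}$$

The last term is $\mu$ times the covariance of consecutive inter-delivery times. It also appears in the age dispersion formula of [6].

Let $V_1=\varepsilon\operatorname{Var}(m\mid\ell=1)$ and $V_0=\mu\operatorname{Var}(m\mid\ell=0)$. Conditioning on $\ell$ gives

$$\operatorname{Var}(g)=V_1+\frac\varepsilon\mu v^2,\qquad\operatorname{Var}(m)=V_1+V_0+\frac\varepsilon\mu(v-1)^2 .$$

By (1),

$$0\le V_0\le\frac\varepsilon\mu\big[\eta^2v^2-(v-1)^2\big].$$

In particular $v\le v^\circ:=1/(1-\eta)$. The same bound holds for $m'$, since the adjoint of $T$ also satisfies (1). The Cauchy-Schwarz inequality in (15) now gives

$$\bar\Delta\le\frac1\mu+\frac\varepsilon\mu\,q(v),\qquad q(v)=3v-1-(1-\eta^2)v^2 .\tag{16}$$

The function $q$ is concave, with $q(v^\circ)=v^\circ$ and $q'(v^\circ)=1-2\eta$. If $\eta\le1/2$, then $q(v)\le v^\circ$. If $\eta>1/2$, we use

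$$\max q=\frac{9}{4(1-\eta^2)}-1=v^\circ\Big[1+\frac{(2\eta-1)^2}{4(1+\eta)}\Big].$$

This proves (14). For the GE channel, $v=v^\circ$ and the last term of (15) vanishes.

For the final claim, take one bad state of mass $\varepsilon$ and two good states of mass $\mu/2$ each. Let $h_1=(\ell-\varepsilon)/\sqrt{\varepsilon\mu}$. Let $h_2$ equal $\pm\mu^{-1/2}$ on the two good states and $0$ on the bad state. Then $1,h_1,h_2$ is an orthonormal basis. Define a self-adjoint operator by

$$T1=1,\qquad Th_1=\eta(h_1\cos\omega+h_2\sin\omega),\qquad Th_2=\eta(h_1\sin\omega-h_2\cos\omega).\tag{17}$$

At $\omega=0$, this is $(1-\eta)\Pi$ plus $\eta$ times the swap of the good states, so all its entries are positive. For small $\omega>0$, it is therefore the transition matrix of a reversible chain.

For this chain (1) is an equality, $V_1=0$, and $m=m'$. So (16) is an equality. Comparing the $h_1$ components in $m=Tg$ gives $v-1=\eta v\cos\omega$. Thus $v=1/(1-\eta\cos\omega)$ lies just below $v^\circ$. When $\eta>1/2$ we have $q'(v^\circ)<0$, so $q(v)>q(v^\circ)$. ∎

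The bracket in (14) is less than $9/8$ for all $\eta<1$.

## VI. The AoI with Periodic Arrival Model

**Theorem 4.** *Consider periodic arrivals with $K\mu>1$ under FCFS. Every channel in $\mathcal C(\varepsilon,\eta)$ satisfies $\mathbb E\phi(\Delta_t)\le\mathbb E^\circ\phi(\Delta_t)$ for all $t$ and all increasing convex $\phi$. Moreover,*

$$\bar\Delta\le\frac{K+1}2+\frac1{1-\theta}-\frac1{1-\eta},\tag{18}$$

*where $\theta$ is the positive root of (4). Equality holds for the GE channel.*

*Proof:* Let $R_t=t\bmod K$. The undelivered packets are the $Q_t$ newest ones, so

$$\Delta_{t+1}=1+R_t+KQ_t .$$

The first claim follows from Corollary 1.

Let $S_i$ be the number of unerased slots among the last $i$ slots up to $t$. These $i$ slots contain $\lceil(i-R_t)/K\rceil$ arrivals. The periodic case of (3) has the solution $X_t=\max_{0\le i\le t}(i-KS_i)$. Hence

$$Q_t=\max_{0\le i\le t}\Big(\Big\lceil\frac{i-R_t}K\Big\rceil-S_i\Big)=\Big\lceil\frac{X_t-R_t}K\Big\rceil .$$

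Every integer $x$ satisfies $\sum_{R=0}^{K-1}\lceil(x-R)/K\rceil=x$. Averaging over a period and letting $t\to\infty$ therefore gives $\bar\Delta=(K+1)/2+\mathbb EX$. By Lemma 2,

$$\mathbb EX\le\mathbb E^\circ X=\frac{\theta-\eta}{(1-\eta)(1-\theta)},$$

which is (18). ∎

For the GE channel itself, (18) replaces the numerical algorithm of [3]. For example, if $K=3$ and $p=r=1/2$, then $\theta=(\sqrt5-1)/2$. Its cube $\sqrt5-2$ is the decay rate of the queue length found in that paper.

## VII. Numerical Results

Table I evaluates (5), (6) and (18) at the parameters used in [3]. Each entry is the maximum over all of $\mathcal C(1/2,\eta)$.

**Table I.** Worst-case average AoI for $\varepsilon=1/2$, $\lambda=1/3$ and $K=3$.

| $\eta$ | Bernoulli, pLGFS | Bernoulli, FCFS | Periodic, pLGFS | Periodic, FCFS |
|---|---|---|---|---|
| 0 | 4 | 5.33 | 3 | 3.62 |
| 0.5 | 5 | 8.20 | 4 | 6.54 |
| 0.8 | 8 | 17.09 | 7 | 15.51 |
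| 0.9 | 13 | 32.05 | 12 | 30.51 |

The table bounds the two-state channel with erasure probabilities $0.2$ and $0.8$, which was studied in [3] by simulation. It also covers continuous fading. For Gauss-Markov Rayleigh fading with coefficient $\rho$, the received power is a reversible Markov chain. Its eigenfunctions are the Laguerre polynomials, with eigenvalues $\rho^{2n}$, so its memory is $\rho^2$. If $\rho^2\le0.9$, the last row applies to every map from power to erasure probability whose mean is $1/2$.

To illustrate Theorem 3, take $\varepsilon=1/2$, $\eta=0.8$ and $\omega=0.08$ in (17). All transition probabilities are positive. The average AoI is about $7.036$, compared with $7$ for the GE channel.

## VIII. Conclusion

We have identified the worst-case effect of channel memory over stationary hidden Markov erasure channels with a given erasure probability and a given bound on the maximal correlation. In five of the six combinations of arrival model and policy in [3], the GE value is the exact maximum of the average AoI whenever the queue is stable. In the sixth, generate-at-will arrivals under FCFS, this holds if and only if $\eta\le1/2$. The GE channel is also the worst case for backlog and buffer loss under arbitrary arrivals independent of the channel.

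Three questions remain open. Theorem 2 compares only the average age, and not general convex penalties. For $\eta>1/2$, Theorem 3 locates the worst case only within a factor of $9/8$. Our FCFS results concern a single link.

## Appendix A: Proof of Lemma 1

We may assume that $B$ is finite, since any $B\ge\max\{k,y_0+\sum_t\alpha_t\}$ gives the same cost as $B=\infty$.

Because $C1=1$, we have $\sum_w\psi_t(w)=1$. Because $C$ preserves means, $\kappa_t$ is a marginal of $\kappa_n$. So $\kappa_n$ has total mass one, and each $w_t$ has mean $\varepsilon$ under it. Also,

$$y_t(\mathbf 0)\le y_t(w)\le y_t(\mathbf 1)\qquad\text{for all }w .$$

Suppose first that $y_n(\mathbf 0)>k$. Then no trajectory reaches zero, and

$$F(w)=y_0-k+\sum_t\big(\alpha_tw_t-\delta_t(1-w_t)\big).$$

This is affine, so the lemma holds with equality. From now on let $y_n(\mathbf 0)\le k$. Then

$$F(\mathbf 0)=0,\qquad F(\mathbf 1)=\Big(y_0+\sum_t\alpha_t-k\Big)^+ .$$

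*Step 1: writing the cost as a flow across a boundary.* Put

$$k_t=\min\Big\{B,\;k+\sum_{i>t}\delta_i\Big\},\qquad I_t=\{j\in\mathbb Z:k_t-\alpha_t<j\le k_{t-1}\}.$$

By (2), $F(w_1,\ldots,w_t,0,\ldots,0)$ is the overflow up to slot $t$ plus $(y_t-k_t)^+$. Its increment from $t-1$ to $t$ is

$$w_t\big[(y_{t-1}+\alpha_t-k_t)^+-(y_{t-1}-k_{t-1})^+\big].$$

Summing the increments gives

$$F(w)=\sum_{t=1}^n\sum_{j\in I_t}w_t\,1\{y_{t-1}(w)\ge j\}.\tag{19}$$

Define functions of the channel state by

$$u_t(j)=\sum_{w\in\{0,1\}^t}1\{y_t(w)\ge j\}\,\psi_t(w).$$

Then $u_t(j)=1$ for $j\le y_t(\mathbf 0)$, and $u_t(j)=0$ for $j>y_t(\mathbf 1)$. For $1\le j\le B$,

$$u_t(j)=\ell\,Cu_{t-1}(j-\alpha_t)+s\,Cu_{t-1}(j+\delta_t),\tag{20}$$

and the two terms are orthogonal. By (19),

$$\sum_w\kappa_n(w)F(w)=\sum_t\sum_{j\in I_t}\mathbb E[\ell\,Cu_{t-1}(j)].$$

Only pairs $(t,j)$ with $j\le y_{t-1}(\mathbf 1)$ contribute. Taking $w=\mathbf 1$ in (19) shows that there are exactly $F(\mathbf 1)$ such pairs. Since $\|\ell\|^2=\varepsilon$, the Cauchy-Schwarz inequality gives

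$$\sum_w\kappa_n(w)F(w)\le\sqrt{\varepsilon F(\mathbf 1)\,\Lambda},\qquad\Lambda=\sum_t\sum_{j\in I_t}\|\ell\,Cu_{t-1}(j)\|^2 .\tag{21}$$

*Step 2: bounding the energy of the flow.* Put

$$g_t=\max\Big\{y_t(\mathbf 0),\;k-\sum_{i>t}\alpha_i\Big\},\qquad\mathcal E_t=\sum_{g_t<j\le k_t}\|u_t(j)\|^2 .$$

We have $y_t(\mathbf 0)\le y_n(\mathbf 0)+\sum_{i>t}\delta_i$ and $y_n(\mathbf 0)\le k$. Hence $0\le g_t\le k_t$ and $g_n=k$. Moreover,

$$g_{t-1}=\max\{y_{t-1}(\mathbf 0),\;g_t-\alpha_t\}\le g_t+\delta_t .\tag{22}$$

Use (20), together with $k_{t-1}=\min\{B,k_t+\delta_t\}$ and $u_{t-1}(j)=0$ for $j>B$. This gives

$$\mathcal E_t+\sum_{j\in I_t}\|\ell\,Cu_{t-1}(j)\|^2=\sum_{g_t-\alpha_t<j\le k_{t-1}}\|\ell\,Cu_{t-1}(j)\|^2+\sum_{g_t+\delta_t<j\le k_{t-1}}\|s\,Cu_{t-1}(j)\|^2 .$$

The terms on the right with $j>g_{t-1}$ add up to at most $\mathcal E_{t-1}$, because $C$ is a contraction. By (22), the remaining terms occur only in the first sum and have $j\le y_{t-1}(\mathbf 0)$. Each of them equals $\varepsilon$, and there are $g_{t-1}-g_t+\alpha_t$ of them.

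Since $g_0\ge y_0$, we have $\mathcal E_0=0$. Summing over $t$ yields

$$\Lambda\le\varepsilon\Big(g_0-g_n+\sum_t\alpha_t\Big)=\varepsilon F(\mathbf 1).$$

Substituting this into (21) proves the lemma. ∎

## Appendix B: Proof of Lemma 4

*The maps $\mathsf A_1$ and $\mathsf A_*$.* Each has the form $(u,\zeta)\mapsto(u',\zeta)$, where $u'=\sum_{i\ge1}q_i\mathsf S^iu$ for a probability distribution $(q_i)$. Thus $\sigma(u')=\sigma(u)$, and Jensen's inequality gives

$$N(u')\le N(u)\sum_iq_i\theta^{-i}.$$

The sum is $1/\theta\le1/\eta$ for $\mathsf A_1$, and $(1-\theta_0)/(\theta-\theta_0)=1/\eta$ for $\mathsf A_*$. Hence

$$\eta^2\big(2N(u')-\sigma(u')^2\big)\le2\eta N(u)-\eta^2\sigma(u)^2\le2N(u)-\sigma(u)^2 .$$

The last step uses $2N(u)\ge(1+\eta)\sigma(u)^2$. The other term of the norm is unchanged by these maps, which proves the claim for both.

*The map $\mathsf A_0$.* We show that $\mathsf A_0$ is itself a contraction. Let $(W,\zeta')=\mathsf A_0(u,\zeta)$. By Jensen's inequality, $N(W)\le N(u)<\infty$. Put

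$$x=b\gamma,\qquad m=\sigma(W),\qquad z=W_1/\gamma,\qquad V_j=W_j-W_{j+1},$$

$$\mathcal D=\big(2N(u)-\sigma(u)^2\big)-\big(2N(W)-m^2\big).$$

It suffices to prove

$$(\tau m-\zeta')^2\le\tau(1-\tau)\,\mathcal D .\tag{23}$$

Let $V^\perp=V-W_1\beta$ and $\nu=N(V^\perp)$. Since $\sigma(V)=W_1$, we have $\sigma(V^\perp)=0$ and $N(V)=\gamma^2z^2+\nu$.

By (7), $u=W+bV$, so $\sigma(u)=m+xz$. Using $2W_jV_j=W_j^2-W_{j+1}^2+V_j^2$ and $N(W)\ge m^2$, we find

$$N(u)-N(W)=xN(W)+x\theta z^2+(b+b^2)N(V)\ge xm^2+(x+x^2)z^2+b^2\nu .$$

Consequently,

$$\mathcal D\ge2x(m^2-mz+z^2)+2b^2\nu\ge\tfrac32x(m-z)^2+2b^2\nu .\tag{24}$$

Next, summing geometric series gives

$$\sum_j\beta_ja^j=\frac{x}{1+x}=\tau,\qquad\sum_j\beta_ja^{2j}=\frac{x}{x+1+1/a}\le\frac x{x+2}.$$

Therefore

$$\sum_j\beta_j(a^j-\tau)^2\le\frac{\tau(1-\tau)}{x+2}\le\frac{\tau(1-\tau)}2 .$$

Summation by parts gives

$$\zeta'=b\sum_j(1-a^j)V_j=\tau z-b\sum_j(a^j-\tau)V_j^\perp .$$

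By the Cauchy-Schwarz inequality,

$$|\tau m-\zeta'|\le\tau|m-z|+b\sqrt{\nu\,\tau(1-\tau)/2}.$$

Apply that inequality once more, using (24) and $\tau/x=1-\tau$. We obtain

$$(\tau m-\zeta')^2\le\Big(\frac{2\tau^2}{3x}+\frac{\tau(1-\tau)}4\Big)\mathcal D=\frac{11}{12}\,\tau(1-\tau)\,\mathcal D ,$$

which proves (23). ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] E. N. Gilbert, "Capacity of a burst-noise channel," *Bell Syst. Tech. J.*, vol. 39, 1960.

[3] Q. Guan and X. Xu, "Impact of channel memory on the data freshness," *IEEE Commun. Lett.*, vol. 27, no. 1, pp. 80–84, 2023; arXiv:2206.12797.

[4] B. Buyukates and S. Ulukus, "Age of information with Gilbert-Elliot servers and samplers," arXiv:2002.05711, 2020.

[5] M. Noroozi and M. Fidler, "A min-plus model of age-of-information with worst-case and statistical bounds," arXiv:2112.11934, 2021.

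[6] A. Dadlani, H. Tabassum, M. Senthil Kumar, and M. Moradian, "Joint freshness and age-dispersion control over finite-state Markov wireless channels," arXiv:2609.16569, 2026.

[7] N. Bäuerle and T. Rolski, "A monotonicity result for the workload in Markov-modulated queues," *J. Appl. Probab.*, vol. 35, 1998.

[8] Y. Shmalo, "Finite-state counterexamples to Ross's second queueing conjecture," arXiv:2609.25084, 2026.

[9] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, no. 2, pp. 958–970, 2004.

[10] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's lemma for general Markov chains and its applications to statistical learning," arXiv:1802.00211, 2018.

[11] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, "Derandomized graph products," *Comput. Complexity*, vol. 5, 1995.

[12] E. Rozenman and S. Vadhan, "Derandomized squaring of graphs," in *Proc. RANDOM*, 2005.

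[13] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[14] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.
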